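# WHEN THE NORMALISATION OF SUBSPACE SIMILARITIES IS CONSISTENT: AN ELEMENTARY PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pereira, Mestre and Gregoratti proposed estimators of the asymptotic mean and variance of the similarity between two complex Gaussian subspaces, and stated that both are strongly consistent when the common covariance has bounded norm. That statement is false as printed, and it remains false in general once its misprints are corrected. A short proof of a repaired statement is given. For the corrected mean estimator, we obtain a necessary and sufficient condition for consistency under an arbitrary positive definite covariance. The corrected variance estimator is shown to be consistent under a non-degeneracy condition, which holds for bounded condition numbers and cannot be omitted. The proof rests on one Gaussian integration by parts and invokes no theorem of random matrix theory.

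***Index Terms*—** Subspace Clustering, Consistent Estimation, Gaussian Integration by Parts, Moore–Penrose Inverse.

## 1. INTRODUCTION

Grouping multi-antenna channels by their column spaces requires a similarity score that is comparable across subspaces of different dimensions. Pereira, Mestre and Gregoratti obtain one by standardising the projection–Frobenius similarity with its asymptotic mean and variance under the hypothesis $\mathrm H_0$ of equal covariances [1, 2]. Theorem 4.1 of [1] asserts that certain explicit estimators of these two parameters are strongly consistent. Its proof is deferred to a manuscript in preparation, which we have not seen.

The purpose of this paper is to give a short, self-contained proof. The assertion cannot be proved in its original form, because it fails in three ways (Section 5):

- Two of its formulas contain misprints that change the limits.
- The corrected mean estimator is inconsistent for sufficiently unbalanced sample sizes, even with identity covariance.
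- A bound on the spectral norm does not suffice for the variance estimator.

We prove the corrected mean assertion in every case in which it is true. For the variance we add one hypothesis, which is weaker than the eigenvalue bounds used in the asymptotic analysis of [3].

The closest earlier results are the contour integral analysis of the similarity in [3], the trace asymptotics of powers of the pseudo-inverse in [4], and the resolvent equivalents at real arguments below the spectrum in [5]. These works take the covariance eigenvalues to be bounded away from zero and infinity. A proof along their lines needs the deterministic equivalent of the resolvent [6] and, for unequal sample sizes, the exact location of the lower spectral edge [5, 7]. Each of these has a substantial proof of its own.

Here a single identity takes the place of both. We evaluate the resolvent at the *random* point where its trace takes a prescribed value. Integration by parts then produces no fixed point equation, and the remainder has a sign, which bounds the spectral edge.

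The ingredients have well-known origins. Integration by parts for resolvents is classical [8], and its use with test functions to bound moments is in the spirit of [9]. Prescribing the trace is the barrier, or soft edge, device of [10, 11], which was used to obtain sharp edges in [12]. The use of Montel's theorem is standard, see for instance [3]. We are not aware of an earlier use of the combination in Lemma 3.1.

## 2. PRELIMINARIES

### 2.1. Signal Model

Under $\mathrm H_0$, we observe two independent matrices

$$X_l=R^{1/2}G_l\in\mathbb C^{M\times N_l},\qquad l\in\{k,j\},\tag{1}$$

where $R\succ0$ is deterministic and $G_l$ has i.i.d. standard circular complex Gaussian entries. We assume $N_l<M$ and $N_l/M\to c_l\in(0,1)$ as $M\to\infty$.

Let $\hat R_l=X_lX_l^{\mathrm H}/N_l$, let $\hat R_l^{\#}$ be its pseudo-inverse, and let $\hat P_l$ be the orthogonal projection onto its range. The similarity is $s_{k,j}=M^{-1}\operatorname{tr}(\hat P_k\hat P_j)$. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_1$ for the trace norm.

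### 2.2. Asymptotic Mean and Variance

For $x>0$, define

$$\Pi(x)=xR(I+xR)^{-1},\qquad n(x)=\operatorname{tr}\Pi(x).\tag{2}$$

The function $n$ increases from $0$ to $M$, and we denote its inverse by $x(\cdot)$. Diagonalising $R$ shows that

$$\Pi(y)-\Pi(x)=\frac{y-x}{x}\,\Pi(x)(I-\Pi(y)),\qquad \|\Pi(y)-\Pi(x)\|_1=|n(y)-n(x)|.\tag{3}$$

Set $\Pi_l=\Pi(x(N_l))$, $W_l=\Pi_l(I-\Pi_l)$ and $\langle C\rangle_l=\operatorname{tr}(W_lC)/\operatorname{tr}W_l$. The quantities to be estimated are

$$\eta_{k,j}=M^{-1}\operatorname{tr}(\Pi_k\Pi_j),\tag{4}$$

$$\sigma^2_{k,j}=V_j(k)+V_k(j)+\frac{(\operatorname{tr}W_kW_j)^2}{\operatorname{tr}W_k\operatorname{tr}W_j},\tag{5}$$

where $V_j(k)=\langle W_j\Omega^2\rangle_j+\langle\Pi_j\Omega\rangle_j^2$ with $\Omega=\Pi_k-\langle\Pi_k\rangle_jI$.

These targets are not displayed in [1], which refers to [2] for them. Expression (4) is that of [3, Sec. III-C]. Expression (5) is the asymptotic variance of $Ms_{k,j}$ in our notation. We could not compare it with the text of [2], so (5) serves here as the definition of $\sigma^2_{k,j}$. The proof below leads from (5) to the estimator of [1] term by term, up to the misprints noted in Section 4.

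## 3. RESOLVENT WITH A PRESCRIBED TRACE

This section concerns one sample, so we drop its index and write $N/M\to c$. Neither the targets nor their estimators change when $R$ is multiplied by a positive scalar. We may therefore assume $x(N)=1$. With $\Pi=\Pi(1)$ and $W=\Pi(I-\Pi)$, we have

$$\Pi(1+v)=\Pi+vW(I+v\Pi)^{-1}.\tag{6}$$

Let $Y=X/\sqrt N$ and $H=Y^{\mathrm H}Y$, and let $\lambda$ be the smallest eigenvalue of $H$. For $\operatorname{Re}z<\lambda$, put

$$Q(z)=(H-zI)^{-1},\qquad m(z)=N^{-1}\operatorname{tr}Q(z),\qquad F(z)=YQ(z)Y^{\mathrm H}.\tag{7}$$

On $(-\infty,\lambda)$, the function $m$ increases from $0$ to $\infty$. We call its inverse $z(x)$. The empirical counterpart of $n$ is

$$\hat n(x)=\operatorname{tr}F(z(x))=N(1+xz(x)).\tag{8}$$

Almost surely $\lambda>0$, and then $\hat n$ increases from $0$ to $\infty$. Its inverse $\hat x(\cdot)$ satisfies $\hat x(N)=m(0)$.

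A *test matrix* is a Hermitian matrix $\Theta$, independent of $Y$, with $\|\Theta\|\le1$.

**Lemma 3.1.** Let $x>0$.

(a) We have $\mathbb E\,(n(x)-\hat n(x))_+^4\le9M^2$.

(b) If $n(x)\le N-5$, then $\mathbb E\,|\operatorname{tr}\Theta[F(z(x))-\Pi(x)]|^2\le20$ for every test matrix $\Theta$.

*Proof.* Condition on $\Theta$, evaluate $Q$ and $F$ at $z=z(x)$, and omit the argument of $n$ and $\hat n$. By the implicit function theorem, $z$ is a smooth function of $Y$.

Let $\partial_V=\sum V_{ia}\,\partial/\partial Y_{ia}$ be the Wirtinger derivative, so that $\partial_VY=V$ and $\partial_VY^{\mathrm H}=0$. Then $\partial_VQ=-QY^{\mathrm H}VQ+(\partial_Vz)Q^2$. Since $\operatorname{tr}Q=Nx$ is constant,

$$\partial_Vz=\frac{\operatorname{tr}(Q^2Y^{\mathrm H}V)}{\operatorname{tr}Q^2},\qquad \partial_V(YQ)=(I-F)VQ+(\partial_Vz)YQ^2.\tag{9}$$

As $\|Q\|\le Nx$ and $\operatorname{tr}Q^2\ge Nx^2$, all the functions below and their first derivatives grow at most polynomially in $Y$.

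Take $C=\Pi(x)\Theta$ and $U=CYQ/(Nx)$. The density of $Y$ is proportional to $\exp(-N\operatorname{tr}Y^{\mathrm H}R^{-1}Y)$. For a $C^1$ function $\phi(Y)$ with the above growth, integration by parts gives

$$\mathbb E[\phi\,N\operatorname{tr}(Y^{\mathrm H}R^{-1}U)]=\mathbb E[\phi\operatorname{div}U+\partial_U\phi],$$

where $\operatorname{div}U$ is the trace of the linear map $V\mapsto\partial_VU$. From $R^{-1}\Pi(x)=x(I-\Pi(x))$ and (9),

$$N\operatorname{tr}(Y^{\mathrm H}R^{-1}U)=\operatorname{tr}[(\Theta-C)F],\qquad \operatorname{div}U=\operatorname{tr}[C(I-F)]+g_1,$$

where $g_1=\operatorname{tr}(CYQ^4Y^{\mathrm H})/(\operatorname{tr}Q\operatorname{tr}Q^2)$. Thus the real random variable $T=\operatorname{tr}\Theta[F-\Pi(x)]$ satisfies

$$\mathbb E[T\phi]=\mathbb E[g_1\phi+\partial_U\phi].\tag{10}$$

Equations (8) and (9) also give

$$g_2:=\partial_U\hat n=\frac{\operatorname{tr}(CYQ^3Y^{\mathrm H})}{\operatorname{tr}Q^2},\qquad \partial_UF=[(I-F)C+g_2I]\,\frac{YQ^2Y^{\mathrm H}}{\operatorname{tr}Q}.$$

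Let $K=1+(\hat n-N)_+$. Since $z\operatorname{tr}Q=\hat n-N$, we have $0\preceq HQ=I+zQ\preceq KI$. Hence $\|I-F\|\le K$ and $\operatorname{tr}(YQ^{p+1}Y^{\mathrm H})\le K\operatorname{tr}Q^p$. It follows that

$$|g_1|\le K,\qquad|g_2|\le K,\qquad|\partial_UT|\le2K^2.$$

When $\Theta=I$, we moreover have $T=\hat n-n$ and $g_1,g_2\ge0$.

(a) Use (10) with $\Theta=I$ and $\phi=-D^3$, where $D=(n-\hat n)_+$. If $D>0$, then $\hat n<M$ and so $K\le M$. Therefore

$$\mathbb ED^4=\mathbb E[-g_1D^3+3g_2D^2]\le3M\,\mathbb ED^2\le3M(\mathbb ED^4)^{1/2}.$$

(b) First use (10) with $\Theta=I$ and $\phi=D^2$, where now $D=(\hat n-N)_+$. This gives

$$\mathbb E[(D+5)D^2]\le\mathbb E[(1+D)(D^2+2D)],$$

that is, $\mathbb ED^2\le\mathbb ED$. Hence $\mathbb ED^2\le1$ and $\mathbb EK^2\le4$. For general $\Theta$, the choice $\phi=T$ now yields

$$\mathbb ET^2\le\mathbb E[K|T|+2K^2]\le\tfrac12\mathbb ET^2+\tfrac52\mathbb EK^2,$$

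so that $\mathbb ET^2\le20$. □

By Markov's inequality and the Borel–Cantelli lemma, any deterministic sequence $x$ and any sequence of test matrices satisfy, almost surely,

$$\hat n(x)\ge n(x)-o(M),\qquad \mathbf 1_{\{n(x)\le N-5\}}\operatorname{tr}\Theta[F(z(x))-\Pi(x)]=o(M).\tag{11}$$

Only countably many instances of (11) will be used. After discarding one null set, we can therefore argue pathwise and pass to subsequences freely.

Let $L$ be deterministic with $L/M\to c'\in(0,1)$. Applying (11) with $\Theta=I$ at $x(L\pm\epsilon M)$, for small rational $\epsilon>0$, gives

$$n(\hat x(L))\le L+o(M),\qquad\text{and}\qquad n(\hat x(L))=L+o(M)\ \text{ if }c'\le c.\tag{12}$$

**Lemma 3.2.** Fix a sequence of test matrices. Almost surely, the following holds along any subsequence on which $\liminf M^{-1}\operatorname{tr}W>0$. We have $m(0)\to1$ and $\lambda_*:=\liminf\lambda>0$, and

$$h(z)=M^{-1}\operatorname{tr}\Theta[F(z)-\Pi(m(z))]\to0$$

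locally uniformly on $\operatorname{Re}z<\lambda_*$.

*Proof.* Suppose $\operatorname{tr}W\ge\delta M$. By (6), $|n(x)-N|\ge|x-1|\delta M/2$ for $0<x\le2$. Then (12) gives $m(0)=\hat x(N)\to1$, while (8) and (11) give $\lambda>z(2)\ge\delta/4-o(1)$.

If $\operatorname{Re}z<\lambda$, then $\operatorname{Re}m(z)>0$, so $\|\Pi(m(z))\|\le1$. Also $\|F(z)\|\le1+|z|/(\lambda-\operatorname{Re}z)$. By Montel's theorem, it suffices to show that every locally uniform limit of $h$ vanishes.

For each rational $x\in(1/2,1)$, we eventually have $z(x)\in[-2,0]$, and $h(z(x))\to0$ by (11). These points stay apart, because $m'\le\lambda^{-2}$ on $[-2,0]$ implies $|z(x)-z(x')|\ge\lambda^2|x-x'|$. Every limit of $h$ thus has infinitely many zeros in $[-2,0]$, so it vanishes identically. □

## 4. CONSISTENCY OF THE ESTIMATORS UNDER $\mathrm H_0$

We first recall the estimators of [1], with their misprints corrected. Let $\kappa_l(p)=N_l^{-1}\operatorname{tr}(\hat R_l^{\#})^p$ and $\hat\mu_l(l)=-1/\kappa_l(1)$. For $N_k\ne N_j$, let $\gamma$ be the smallest solution of $\operatorname{tr}[\hat R_k(\hat R_k-\gamma I)^{-1}]=N_j$, and set

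$$\hat\mu_j(k)=\gamma\,(1-N_j/N_k)^{-1}.\tag{13}$$

The mean estimator is $\hat\eta_{k,j}=(\hat\eta^{(k)}+\hat\eta^{(j)})/2$, where

$$M\hat\eta^{(k)}=\begin{cases}N_k\left(1-\kappa_k^2(1)/\kappa_k(2)\right),&N_k=N_j,\\[1mm] \dfrac{N_k\hat\mu_k(k)-N_j\hat\mu_j(k)}{\hat\mu_k(k)-\hat\mu_j(k)},&N_k\ne N_j,\end{cases}\tag{14}$$

and $\hat\eta^{(j)}$ is defined symmetrically.

For the variance, put $S_l=\kappa_l(1)\hat R_l^{\#}/\kappa_l(2)$, $A_k=\hat P_k-I$ and $B_k=I-\hat P_k-S_k$. Abbreviate

$$\alpha=\frac{\kappa_j(1)\kappa_j(3)}{\kappa_j^2(2)},\qquad\beta=\frac{\kappa_j^2(1)\kappa_j(4)}{\kappa_j^3(2)},\qquad r_p(C)=\frac{\operatorname{tr}(CS_j^p)}{\operatorname{tr}S_j^p},$$

and let $a_p=r_p(A_k)$ and $b_p=r_p(B_k)$. In the notation of [1], $r_p(C)=\rho_j(C,p)/\kappa_j(p)$. The estimator is

$$\hat\sigma^2_{k,j}=\zeta_j^2(k)+\zeta_k^2(j)+\frac{(\operatorname{tr}S_kS_j)^2}{\operatorname{tr}S_k^2\operatorname{tr}S_j^2},\tag{15}$$

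$$\zeta_j^2(k)=(\beta-2\alpha^2)(b_1-a_1^2)+\alpha(b_1+2b_2-b_3)-2\alpha a_1(2a_2-a_3)+a_2^2-b_2.\tag{16}$$

There are two corrections. The exponent $-1$ in (13) is missing in [1], and [1, Eq. (9)] has $2a_2$ where (16) has $2b_2$. We also read the symbol $\kappa_2(2)$ in that equation as $\kappa_j(2)$.

**Theorem 4.1.** Consider the model of Section 2.1 with an arbitrary sequence $R\succ0$, labelled so that $c_k\le c_j$.

(i) We always have $\hat\eta^{(j)}-\eta_{k,j}\to0$ almost surely. We have $\hat\eta_{k,j}-\eta_{k,j}\to0$ almost surely if and only if

$$\min\left\{\operatorname{tr}W_k,\ (\operatorname{tr}\Pi_j^2-N_k)_+\right\}=o(M).\tag{17}$$

(ii) We have $\hat\sigma^2_{k,j}-\sigma^2_{k,j}\to0$ almost surely, provided that

$$\liminf M^{-1}\operatorname{tr}W_l>0,\qquad l\in\{k,j\}.\tag{18}$$

Condition (17) is automatic when $c_k=c_j$, since $\operatorname{tr}\Pi_j^2\le N_j$. Condition (18) says that the denominators in (5) do not degenerate. It holds when $R$ has bounded condition number, because $\operatorname{tr}\Pi_l=N_l$ then confines the spectrum of $x(N_l)R$ to a compact subset of $(0,\infty)$.

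*Proof of (i).* **Step 1: rewriting the estimator.** Apply Section 3 to either sample, of size $N$, and let $L$ be the size of the other, with $L/M\to c'$. Put $u=\hat x(N)$ and $y=\hat x(L)$. Then $\gamma=z(y)$, and by (8) the two values of $\hat\mu$ built from this sample are $-1/u$ and $-1/y$.

Consequently, (14) equals $N-\hat\tau(L)$ and $M\eta_{k,j}$ equals $N-\tau(L)$, where

$$\hat\tau(L)=\frac{(L-N)u}{y-u}=\frac{\operatorname{tr}H^{-1}\operatorname{tr}Q(\gamma)}{\operatorname{tr}[H^{-1}Q(\gamma)]},\qquad\tau(L)=\operatorname{tr}[\Pi\,(I-\Pi(x(L)))].\tag{19}$$

The second expression for $\hat\tau$ uses $L-N=\gamma\operatorname{tr}Q(\gamma)$ and the resolvent identity. It also covers the case $L=N$, with $\gamma=0$.

Regard both functions as defined for all real $L\in(0,M)$. By (3), $\tau$ is nonincreasing and $1$-Lipschitz.

The function $\hat\tau$ is nonincreasing too. Indeed, let $\lambda_i$ be the eigenvalues of $H$. The ratio $\operatorname{tr}[H^{-1}Q(\gamma)]/\operatorname{tr}Q(\gamma)$ is the mean of $1/\lambda_i$ under weights proportional to $1/(\lambda_i-\gamma)$. Its derivative in $\gamma$ is the covariance of $1/\lambda_i$ and $1/(\lambda_i-\gamma)$ under these weights. This is nonnegative, since both decrease in $\lambda_i$.

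**Step 2: the case $c'\le c$.** For $L\ne N$, (3) gives

$$\hat\tau(L)=\frac{L-N}{n(y)-n(u)}\operatorname{tr}[\Pi(u)(I-\Pi(y))].\tag{20}$$

By (12), $n(u)=N+o(M)$. If $c'\ne c$ and $n(y)=L+o(M)$, then (20) and (3) give $\hat\tau(L)=\tau(L)+o(M)$. In view of (12), this settles $c'<c$.

For $c'>c$, the inequality in (12) still yields $\hat\tau(L)\ge\tau(L)-o(M)$. For $c'=c$, we therefore use

$$\hat\tau(L+\epsilon M)\le\hat\tau(L)\le\hat\tau(L-\epsilon M)$$

to obtain $|\hat\tau(L)-\tau(L)|\le\epsilon M+o(M)$ for every small rational $\epsilon>0$. Hence $\hat\eta^{(j)}$ is always consistent, and so is $\hat\eta^{(k)}$ when $c_k=c_j$.

**Step 3: the case $c'>c$.** Now $N=N_k$ and $L=N_j$. By compactness, it suffices to consider subsequences along which the eigenvalue distribution of $\Pi$ converges, $M^{-1}\operatorname{tr}\Pi_j^2$ converges, and $x(L)\to\xi\in(1,\infty]$. Along each of them, we show that $\hat\tau(L)-\tau(L)=o(M)$ exactly when (17) holds.

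If $\operatorname{tr}W=o(M)$, then (17) holds. In this case $0\le\tau(L)\le\tau(N)=\operatorname{tr}W$, and Step 2 gives $0\le\hat\tau(L)\le\hat\tau(N)=\operatorname{tr}W+o(M)$. Both are $o(M)$, as required.

Otherwise, the limiting distribution gives positive mass to $(0,1)$, and Lemma 3.2 applies. As in [13], consider the locally uniform limit

$$f(x)=\lim\frac{n(x)/N-1}{x},\qquad\text{which satisfies}\qquad x^2f'(x)=1-\lim\frac{\operatorname{tr}\Pi(x)^2}{N}.$$

The last expression is strictly decreasing in $x$ and positive at $x=1$. Since $f(1)=0=f(\infty)$, the function $f$ increases strictly up to a point $x_*\in(1,\infty)$ and decreases strictly afterwards. Condition (17) is equivalent to $\xi\le x_*$. If $\xi$ is finite, then $c'=c(1+\xi f(\xi))$.

By (8) and (11),

$$\liminf z(x)\ge f(x)\tag{21}$$

for rational $x>0$, and hence for all $x>0$ by monotonicity of $z$.

*Suppose $\xi\le x_*$.* Take $x\in(1,\xi)$ and $t=f(x)$. By (21), $0<t<\liminf z(\xi)\le\lambda_*$, so eventually $m(0)<m(t)<\xi$. Lemma 3.2 with $\Theta=I$ gives $\hat n(m(t))=n(m(t))+o(M)$, which by (8) means $f(m(t))\to t$. Since $f$ is strictly increasing on $(0,\xi]$, we get $m(t)\to x$.

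Thus $\hat n(m(t))=n(x)+o(M)<L$ eventually, so $\liminf y\ge x$. Letting $x\uparrow\xi$ and using (12), we obtain $n(y)=L+o(M)$. Consistency follows from (20).

*Suppose $\xi>x_*$.* Choose $x\in(x_*,\xi)$ with $c(1+xf(x_*))>c'$. This is possible because $f(x_*)>0$, and $f(x_*)>f(\xi)$ when $\xi$ is finite. By (21), $\liminf z(x)\ge f(x_*)$, so eventually $\hat n(x)>L$ and $y<x$. Since $u\to1$, (19) and (3) give

$$\liminf\frac{\hat\tau(L)}M\ge\frac{c'-c}{x-1}>\frac{c'-c}{\xi-1}=\lim\frac{\tau(L)}M.$$

Hence $\hat\eta^{(k)}$ is inconsistent. As $\hat\eta^{(j)}$ is consistent, their average is inconsistent as well. □

*Proof of (ii).* **Step 1: one sample.** We drop the sample index again. Write $C\simeq C'$ if $\operatorname{tr}\Theta(C-C')=o(M)$ almost surely for every sequence of test matrices.

By Lemma 3.2, $\kappa(1)=m(0)\to1$ and $\liminf\lambda>0$. Since $\kappa(1)^p\le\kappa(p)\le\lambda^{-p}$, the quantities $\kappa(1)/\kappa(2)$, $\alpha$, $\beta$ and $\|S\|$ are almost surely bounded. Substituting $z=s\kappa(1)/\kappa(2)$ in (7) gives

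$$F=\hat P+sS+s^2S^2+s^3S^3+\cdots,\qquad m=\kappa(1)(1+s+\alpha s^2+\beta s^3+\cdots).$$

By Lemma 3.2 and Cauchy's estimates, the Taylor coefficients of $h$ at the origin tend to zero. Expanding $\Pi(m)$ with (6) and using $\kappa(1)\to1$, we find

$$\hat P\simeq\Pi,\qquad S\simeq W,\qquad S^2\simeq\alpha W-W\Pi,\qquad S^3\simeq\beta W-2\alpha W\Pi+W\Pi^2.$$

Since $W^2=W\Pi-W\Pi^2$, this triangular system yields

$$W\simeq S,\qquad W\Pi\simeq\alpha S-S^2,\qquad W^2\simeq(\alpha+\beta-2\alpha^2)S+(2\alpha-1)S^2-S^3.\tag{22}$$

These relations do not depend on the scale of $R$, so they hold for both samples. With $\bar A=\Pi_k-I$, we also get $A_k\simeq\bar A$ and $B_k\simeq\bar A^2$.

**Step 2: two samples.** Let $C\simeq\bar C$ be built from sample $k$ and $D\simeq\bar D$ from sample $j$. Assume that all four matrices are Hermitian and almost surely bounded, and that $\bar C,\bar D$ are deterministic. By independence, $C/(1+\|C\|)$ is a test matrix for sample $j$, so

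$$\operatorname{tr}(CD-\bar C\bar D)=\operatorname{tr}C(D-\bar D)+\operatorname{tr}\bar D(C-\bar C)=o(M).\tag{23}$$

By definition, $\operatorname{tr}S=\operatorname{tr}S^2=\alpha^{-1}\operatorname{tr}S^3$, and by (22) this common value is $\operatorname{tr}W+o(M)$. Hence, by (18) and (23), the last terms of (15) and (5) differ by $o(1)$.

In the same way, let $(C,\bar C)$ be a bounded linear combination of $(I,I)$, $(A_k,\bar A)$ and $(B_k,\bar A^2)$. With $r_p=r_p(C)$, relations (22) and (23) give, up to $o(1)$,

$$\begin{aligned}&\langle\bar C\rangle_j=r_1,\qquad\langle\Pi_j\bar C\rangle_j=\alpha r_1-r_2,\\&\langle W_j\bar C\rangle_j=(\beta-2\alpha^2)r_1+\alpha(r_1+2r_2-r_3)-r_2.\end{aligned}\tag{24}$$

The first relation shows that $\Omega=\bar A-a_1I+o(1)$ in norm. The second, with $C=A_k-a_1I$, gives $\langle\Pi_j\Omega\rangle_j=a_1-a_2+o(1)$. The third, with $C=B_k-2a_1A_k+a_1^2I$, evaluates $\langle W_j\Omega^2\rangle_j$. For this last choice, $r_p=b_p-2a_1a_p+a_1^2$, so

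$$r_1=b_1-a_1^2,\qquad (a_1-a_2)^2-r_2=a_2^2-b_2,$$

$$r_1+2r_2-r_3=b_1+2b_2-b_3-2a_1(2a_2-a_3).$$

Comparing with (16), we obtain $V_j(k)=\zeta_j^2(k)+o(1)$. Exchanging $k$ and $j$ completes the proof. □

## 5. COUNTEREXAMPLES

Every example below has $\|R\|=1$ and satisfies the hypotheses of [1, Theorem 4.1].

**Unbalanced samples.** For $R=I$, we have $\Pi_l=(N_l/M)I$, and (17) becomes $c_j^2\le c_k$. The corrected mean estimator is therefore inconsistent for $c_k=1/4$ and $c_j=3/4$. In general, the threshold $\operatorname{tr}\Pi_j^2=N_k$ is the equation that locates the lower spectral edge of the smaller sample [5, Eq. (3.1)].

**The exponent in (13).** Take $R=I$, $c_k=1/4$ and $c_j=1/2$, so that (17) holds. By the proof of (i), the corrected estimates $\hat\mu_k(\cdot)$ and $\hat\mu_j(\cdot)$ tend to $-3$ and $-1$. Without the exponent, $\hat\mu_j(k)$ keeps its limit but $\hat\mu_k(j)\to-3/4$. The printed estimator then tends to $11/16$, whereas $\eta_{k,j}\to1/8$.

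**The term $2b_2$ in (16).** The printed formula equals (16) plus $2\alpha(a_2-b_2)$. For $R=I$, (24) gives $\alpha\to1+c_j$, $a_2\to c_k-1$ and $b_2\to(1-c_k)^2$. Both $\zeta^2$ terms thus acquire a strictly negative limiting bias.

**Bounded norm without (18).** Let $N_k=N_j=N=\lfloor M/2\rfloor$ and $R^{1/2}=\operatorname{diag}(D,\epsilon^2I_{M-N})$, where $D=\operatorname{diag}(I_{N-1},\epsilon)$. Fix $M$ and the Gaussian matrices, and let $\epsilon\to0$. If $Z_l$ is the upper $N\times N$ block of $G_l$, then

$$X_l=\begin{bmatrix}I_N\\O(\epsilon)\end{bmatrix}DZ_l,\qquad X_l^{\#}=Z_l^{-1}D^{-1}\begin{bmatrix}I_N\\O(\epsilon)\end{bmatrix}^{\#}.$$

Hence $\hat P_l\to\operatorname{diag}(I_N,0)$, and $\epsilon^2\hat R_l^{\#}$ tends to a positive multiple of $e_Ne_N^{\mathrm H}$, where $e_N$ is the $N$th coordinate vector. It follows that $S_l\to e_Ne_N^{\mathrm H}$, $\alpha,\beta\to1$, $a_p\to0$ and $b_p\to-1$. Thus (16) tends to $0$ and (15) tends to $1$.

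Choose $\epsilon=\epsilon_M$ so small that $\mathbb P(|\hat\sigma^2_{k,j}-1|>1/M)\le M^{-2}$. Then $\hat\sigma^2_{k,j}\to1$ almost surely. On the other hand, $0\preceq W_l\preceq I/4$, and variances and covariances of $[0,1]$-valued variables are at most $1/4$ in modulus. Each of the five terms that make up (5) is therefore at most $1/16$, so $\sigma^2_{k,j}\le5/16$.

## 6. CONCLUSION

Fixing the trace of the resolvent reduces the probabilistic part of the consistency problem to identity (10), applied to three test functions. The rest is monotonicity, analytic continuation and a third order Taylor expansion.

The corrected mean estimator is consistent exactly under (17), and its half built from the larger sample is consistent for every positive definite covariance. The corrected variance estimator is consistent under (18). Some hypothesis beyond bounded norm is needed there, but we do not claim that (18) is the weakest possible.
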